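\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{A randomized maximum-principle method for integer control of the
Poisson equation and its threshold for mesh independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a randomized version of Wachsmuth's maximum-principle method for the Poisson
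equation with bounded integer controls and quadratic control cost. The domain is a convex
polytope in two or three dimensions, and the meshes are quasi-uniform with cells of equal
volume $|T|$. The minimum of the Hamiltonian is replaced by a soft minimum at a temperature
$\lambda$ that is at most half the control cost parameter. The method then samples a Gibbs
distribution on the integer controls. If $|T|/\lambda$ is bounded, we show that equilibrium
correlations of bounded observables decay within a number of sweeps that depends neither on
the mesh nor on the desired state. For step-sizes tending to zero, this condition is also
necessary. If $|T|/\lambda$ is small, the spectral gap is of the order of the step-size.
\end{abstract}

\section{Introduction}

The subject of this note is the discretized integer control problem with objective
\begin{equation}\label{eq_P}
 J(u):=\frac12\|S_hu-y_d\|_{L^2(\Omega)}^2+\int_\Omega g(u)\dx,
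 \qquad g(v):=\frac\alpha2v^2+I_{\Z\cap[-b,b]}(v),
\end{equation}
where $y_d\in L^2(\Omega)$, $\alpha>0$, and $b\ge1$ is an integer.
Throughout, $\Omega\subseteq\R^d$ with $d\in\{2,3\}$ is a convex polytope. It carries a
quasi-uniform family of conforming simplicial meshes of size $h\le1$. Each mesh has $N$
cells, all of the same volume $|T|$. Controls are constant on cells, and $S_hu$ is the
piecewise linear finite element approximation of the solution $y=Su$ of
\[
 -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\]

Wachsmuth \cite{Wachsmuth} proposed a descent method for such problems. It minimizes the
Hamiltonian $vp+g(v)$ pointwise, where $p$ is the adjoint state, and switches to the minimizer
on a set of measure at most $t|\Omega|$. His analysis concerns the continuous problem. There,
switching on arbitrarily small sets shows that bounded $L^1$-local solutions are global.
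A mesh has no arbitrarily small sets, and good controls can be separated by barriers.

We ask how much noise the method needs in order to cross these barriers on all meshes and
for all desired states. To this end, we choose the switching set at random and draw the new
values with probabilities proportional to $\exp(-(vp+g(v))/\lambda)$. With a suitable
stopping rule in place of the line-search, we obtain a Markov chain with invariant distribution
\[
 \pi(u)\propto e^{-J(u)/\tau},\qquad \tau:=\lambda|T| .
\]
The entropy of $\pi$ is at most $N\log(2b+1)$, which gives
$\E_\pi J-\min J\le\lambda|\Omega|\log(2b+1)$. One can also read $\pi$ as the Bayesian
posterior of an integer source whose state is observed in white noise of variance $\tau$.
We assume throughout that
\begin{equation}\label{eq_lambda}
 0<\lambda\le\alpha/2,\qquad\text{and we set}\qquad \beta:=|T|/\lambda .
\end{equation}
Each iteration treats a fraction $t$ of the cells, and we call $1/t$ iterations a sweep.
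Under the assumptions above, the answer is governed by $\beta$.
\begin{itemize}
\item If $\beta$ is below a fixed constant, then the spectral gap is of order $t$, as it would
be for independent cells.
\item If $\beta$ is below an arbitrary constant, then equilibrium correlations of bounded
observables decay algebraically in the number of sweeps, uniformly in $h$ and $y_d$. From any
initial control, the relative entropy decays at a rate of at least a fixed power of $t$.
\item If $\beta\to\infty$ and $h,t\to0$, then this uniform decay of correlations fails, even for
desired states that stay bounded in $L^2(\Omega)$.
\end{itemize}
These are Theorems \ref{thm_main} and \ref{thm_lower}. For bounded $\beta$ and suitable $t$, a
sweep in equilibrium costs $O(1+1/\lambda)$ finite element solves on average.
The results concern sampling from $\pi$ and not the exact minimization of $J$.

The main observation is that $H^2(\Omega)\cap H^1_0(\Omega)$ is an algebra for $d\le3$, and that
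this forces a convexity property on the measure $\pi$. Earlier results are discussed in
Section \ref{sec_algorithm}.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$,
$\preceq$ for the order of symmetric matrices, and $\circ$ for the entrywise product.
Constants $c,C>0$ may depend on $\Omega$, the mesh regularity, and $b$. Under an assumption
$\beta\le\beta_0$ they may also depend on $\beta_0$. They never depend on $h$, $\lambda$, $t$, or
$y_d$, and they depend on $\alpha$ only in Section \ref{sec_lower}.

\section{Sensitivity analysis}

The operators $S$ and $S_h$ are self-adjoint on $L^2(\Omega)$. By convexity of $\Omega$, we have
$\|Sw\|_{H^2(\Omega)}\le C\|w\|$, see \cite{Grisvard}. We will use the error estimates
\begin{equation}\label{eq_fe}
 \|Sw-S_hw\|\le Ch^2\|w\|,\qquad
 \sum_T\|Sw-S_hw\|_{L^\infty(T)}^2\le Ch^{4-d}\|w\|^2 .
\end{equation}
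The first is standard \cite{BrennerScott}. For the second, let $I_h$ be the nodal interpolation,
use $\|Sw-I_hSw\|_{L^\infty(T)}\le Ch^{2-d/2}|Sw|_{H^2(T)}$, and apply an inverse inequality to
$I_hSw-S_hw$. By \eqref{eq_fe}, Sobolev embedding, and duality, there is $L$ independent of $h$ with
\begin{equation}\label{eq_L}
 \|S_hw\|_{L^\infty(\Omega)}\le L\|w\|,\qquad \|S_hw\|\le L\|w\|_{L^1(\Omega)} .
\end{equation}
Let $u,u'$ be feasible controls with states $y,y'$, and let $p:=S_h(y-y_d)$. Expanding the square gives
\begin{equation}\label{eq_sens}
 J(u')-J(u)=\int_\Omega(u'-u)p+g(u')-g(u)\dx+\frac12\|y'-y\|^2 .
\end{equation}
Formulas \eqref{eq_L} and \eqref{eq_sens} are the discrete versions of the two lemmas in
\cite[Section 2]{Wachsmuth}. We need finer information about the quadratic remainder.

First we pass to binary variables. Let $I$ be a set of $n:=2bN$ indices, $2b$ of which are attached to
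each cell. Let $T(i)$ be the cell of $i\in I$, let $x_i$ be its barycenter, and put
$a_i:=|T|^{-1}S_h\chi_{T(i)}$. Then $(a_i,w)=(S_hw)(x_i)$ and $\|a_i\|\le L$. For $s\ge0$ define
\[
 (G_h^s)_{ij}:=\big(a_i,(1+sS_h^2)^{-1}a_j\big),\qquad i,j\in I .
\]
For a symmetric matrix $Q$ and a vector $\ell\in\R^I$, called the field, consider the probability measure
\[
 \mu_{Q,\ell}(\sigma)\propto\exp\Big(\ell^\top\sigma-\frac12\sigma^\top Q\sigma\Big),
 \qquad\sigma\in\{0,1\}^I .
\]
Since $\sigma_i^2=\sigma_i$, any change of the diagonal of $Q$ can be absorbed into $\ell$.

\begin{lemma}\label{lem_binary}
There is $\ell\in\R^I$ such that $\pi$ is the image of $\mu_{\beta G_h^0,\ell}$ under the map
$\sigma\mapsto u$ given by $u|_T=-b+\sum_{T(i)=T}\sigma_i$.
\end{lemma}
\begin{proof}
A polynomial with positive coefficients $c_k$ that satisfy $c_k^2>4c_{k-1}c_{k+1}$ has only real
roots \cite{Kurtz}. For $c_k:=e^{-g(k-b)/\lambda}$, $0\le k\le2b$, we have
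$c_k^2/(c_{k-1}c_{k+1})=e^{\alpha/\lambda}>4$ by \eqref{eq_lambda}. Hence
$\sum_kc_kz^k=c_0\prod_{j=1}^{2b}(1+e^{l_j}z)$ with real $l_j$. The weight $e^{-g(u|_T)/\lambda}$ is
thus the image of a product weight on the $2b$ variables of $T$. The tracking term divided by $\tau$
equals $\frac\beta2\sigma^\top G_h^0\sigma$ plus an affine function of $\sigma$.
\end{proof}

The next lemma is a matrix form of the algebra property of $H^2$.

\begin{lemma}\label{lem_algebra}
There is $C_0>0$ with the following property. If $s\ge0$, $(1+s)h^4\le1$, and
$\theta:=(1+s)^{d/4-1}$, then
\[
 (G_h^s+\theta\,\Id)\circ(G_h^s+\theta\,\Id)\preceq C_0\theta\,(G_h^s+\theta\,\Id).
\]
\end{lemma}
\begin{proof}
All constants in this proof are independent of $s$. Equip $H:=H^2(\Omega)\cap H_0^1(\Omega)$ with
$\|z\|_H^2:=\|\Delta z\|^2+s\|z\|^2$. Let $G^s$ be the Gram matrix of the Riesz representatives of the
evaluations at the points $x_i$, and let $(z_k)$ be an orthonormal basis of their span. Then
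$G^s_{ij}=\sum_kz_k(x_i)z_k(x_j)$. Given $v\in\R^I$, set
\[
 X_{kl}:=\sum_iv_iz_k(x_i)z_l(x_i),\qquad F:=\sum_{k,l}X_{kl}z_kz_l .
\]
With the Frobenius norm $|X|$, we have
\begin{equation}\label{eq_X}
 v^\top(G^s\circ G^s)v=|X|^2=\sum_iv_iF(x_i).
\end{equation}

Let $\omega(\xi):=(1+s+|\xi|^4)^{-1}$. Since $d<4$, we have $\int_{\R^d}\omega=C\theta$. One of $|\zeta|$ and
$|\xi-\zeta|$ is at least $|\xi|/2$, so $\omega*\omega\le C\theta\omega$. Extend the $z_k$ to $\R^d$ by
Stein's extension operator, which is bounded on both $L^2$ and $H^2$ \cite[Chapter VI]{Stein}.
This also extends $F$. Extension followed by the Fourier transform maps $H$ into
$L^2(\omega^{-1}\mathrm d\xi)$ with norm at most $C$. Taking the tensor square of this map, we find
that $\Phi:=\sum_{k,l}X_{kl}\hat z_k\otimes\hat z_l$ satisfies
\[
 \iint\frac{|\Phi(\zeta,\zeta')|^2}{\omega(\zeta)\omega(\zeta')}\,\mathrm d\zeta\,\mathrm d\zeta'\le C|X|^2 .
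\]
Since $\hat F(\xi)=c\int\Phi(\zeta,\xi-\zeta)\,\mathrm d\zeta$, the Cauchy--Schwarz inequality gives
\[
 \frac{|\hat F(\xi)|^2}{\omega(\xi)}\le
 C\theta\int\frac{|\Phi(\zeta,\xi-\zeta)|^2}{\omega(\zeta)\omega(\xi-\zeta)}\,\mathrm d\zeta .
\]
We integrate over $\xi$ and note that $F$ vanishes on $\partial\Omega$. This shows $F\in H$ and
$\|F\|_H^2\le C\theta|X|^2$. The last sum in \eqref{eq_X} is at most $\|F\|_H(v^\top G^sv)^{1/2}$, and therefore
$G^s\circ G^s\preceq C\theta G^s$. In particular $G^s_{ii}\le C\theta$. Hence the claim holds with $G^s$ in
place of $G_h^s$.

To pass to the discrete matrix, we write
\begin{align*}
 (v^\top G^sv)^{1/2}&=\sup\Big\{\sum_iv_i(Sw)(x_i):\ \|w\|^2+s\|Sw\|^2\le1\Big\},\\
 (v^\top G_h^sv)^{1/2}&=\sup\Big\{\sum_iv_i(S_hw)(x_i):\ \|w\|^2+s\|S_hw\|^2\le1\Big\}.
\end{align*}
By \eqref{eq_fe} and $sh^4\le1$, the norms in the two constraints are uniformly equivalent. By \eqref{eq_fe}
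and $h^{4-d}\le\theta$, the two sums differ by at most $C\theta^{1/2}|v|\,\|w\|$. Thus
\[
 c\,(G^s+\theta\,\Id)\preceq G_h^s+\theta\,\Id\preceq C\,(G^s+\theta\,\Id).
\]
By the Schur product theorem, $0\preceq Q\preceq Q'$ implies $Q\circ Q\preceq Q'\circ Q'$. The claim follows.
\end{proof}

We say that a pair of symmetric matrices $(\Gamma,R)$ is of \emph{type $(\epsilon,K)$} if $0<\epsilon\le1$ and
\begin{equation}\label{eq_type}
 \Gamma\succ0,\qquad\Gamma\circ\Gamma\preceq\epsilon\Gamma,\qquad R\succeq0,\qquad\tr(\Gamma^{-1}R)\le K .
\end{equation}

\begin{theorem}\label{thm_split}
For every $\beta_0$ there is $K$, independent of $h$, such that for $\beta\le\beta_0$ the matrix $\beta G_h^0$
agrees off the diagonal with $\Gamma+R$ for a pair of type $(1,K)$. If $\beta\le1/C_0$, the pair can be
chosen of type $(C_0\beta,0)$.
\end{theorem}
\begin{proof}
If $\beta\le1/C_0$, take $\Gamma:=\beta(G_h^0+\Id)$ and $R:=0$, and use Lemma \ref{lem_algebra} with $s=0$.

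In general, fix $s$ so large that $C_0\beta_0\theta\le1$. If $(1+s)h^4>1$, then $n\le C$, and we take
$\Gamma:=\Id$ and $R:=\beta G_h^0$. Otherwise, let
\[
 \Gamma:=\beta(G_h^s+\theta\,\Id),\qquad R:=\beta(G_h^0-G_h^s).
\]
Then $\Gamma\circ\Gamma\preceq\Gamma$ by Lemma \ref{lem_algebra}. With
$Yv:=\beta^{1/2}(1+sS_h^2)^{-1/2}\sum_iv_ia_i$, we have $\Gamma=Y^*Y+\beta\theta\,\Id$ and $R=sY^*S_h^2Y\succeq0$.
The operator $Y\Gamma^{-1}Y^*$ has norm at most one. For an orthonormal basis $(w_k)$ of $L^2(\Omega)$,
estimate \eqref{eq_L} gives
\[
 \tr(\Gamma^{-1}R)\le s\tr S_h^2=s\int_\Omega\sum_k(S_hw_k)^2\dx\le sL^2|\Omega| .\qedhere
\]
\end{proof}

\section{Variance estimates}

In this section, $(\Gamma,R)$ is any pair of type $(\epsilon,K)$, and constants depend on $K$ only.
Note that $\Gamma_{ii}\le\epsilon$ and $R\preceq K\Gamma$. For $\phi\in\R^I$ let $\|\phi\|_*^2:=\phi^\top\Gamma^{-1}\phi$.
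This is the least number $\kappa$ with $\phi\phi^\top\preceq\kappa\Gamma$. Hence \eqref{eq_type} and the Schur product
theorem imply
\begin{equation}\label{eq_submult}
 \|\phi\circ\phi'\|_*\le\|\phi\|_*\|\phi'\|_* .
\end{equation}
For a function $F$ on $\{0,1\}^I$, put $\partial_iF:=F|_{\sigma_i=1}-F|_{\sigma_i=0}$. For a positive probability
measure $\mu$ define
\[
 w_i^\mu(\sigma):=\frac{\mu(\sigma)\mu(\sigma+e_i)}{\mu(\sigma)+\mu(\sigma+e_i)}\quad(\sigma_i=0),\qquad
 \mathcal D_\mu(F):=\sum_i\sum_{\sigma:\,\sigma_i=0}w_i^\mu\,(\partial_iF)^2 .
\]
The $i$-th term of $\mathcal D_\mu(F)$ is the expected conditional variance of $F$ given $(\sigma_j)_{j\ne i}$.

We start with the measures that belong to $\Gamma$ alone. The proof combines the Bochner identity of
\cite{BCDP,KKO} with the duality argument that is commonly used for the Brascamp--Lieb inequality.

\begin{lemma}\label{lem_BL}
Let $\nu=\mu_{\Gamma,\ell}$ with any field $\ell$. Let $\psi,\phi:\{0,1\}^I\to\R^I$ satisfy
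$\partial_iF(\sigma)=\psi_i(\sigma)+\phi_i(\sigma)$ whenever $\sigma_i=0$. Then
\[
 \Var_\nu F\le e^\epsilon\sum_i\sum_{\sigma:\,\sigma_i=0}w_i^\nu\psi_i^2+2\,\E_\nu\|\phi\|_*^2 .
\]
\end{lemma}
\begin{proof}
Let $r_i(\sigma):=\nu(\sigma+e_i)/\nu(\sigma)$ if $\sigma_i=0$, and $r_i(\sigma):=0$ otherwise. The operator
$\mathcal Lz:=\sum_i(\sigma_i-r_i)\partial_iz$ satisfies
$\E_\nu[F\mathcal Lz]=\sum_i\E_\nu[r_i\,\partial_iz\,\partial_iF]$. It is self-adjoint and its kernel consists of the constants.
So there is $z$ with $\mathcal Lz=F-\E_\nu F$. Put $\iota_i:=r_i\partial_iz$.

We expand $\Var_\nu F=\E_\nu(\mathcal Lz)^2$ as a sum over pairs $(i,j)$. The term with $i=j$ is
$\E_\nu[(r_i+r_i^2)(\partial_iz)^2]$. For $i\ne j$, fix all other variables and denote the four weights by
$\nu_{00},\nu_{10},\nu_{01},\nu_{11}$. Let $\delta_i,\delta_j$ be the values of $\partial_iz,\partial_jz$ at
$\sigma_i=\sigma_j=0$, and let $D:=\partial_i\partial_jz$. The four points contribute
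\begin{multline*}
 \frac{\nu_{10}\nu_{01}}{\nu_{00}}\delta_i\delta_j
 +\nu_{11}\big[-\delta_i(\delta_j+D)-(\delta_i+D)\delta_j+(\delta_i+D)(\delta_j+D)\big]\\
 =\frac{\nu_{10}\nu_{01}}{\nu_{00}}(1-e^{-\Gamma_{ij}})\delta_i\delta_j+\nu_{11}D^2 .
\end{multline*}
With $M_{ii}:=1$ and $M_{ij}:=1-e^{-\Gamma_{ij}}$ for $i\neq j$, it follows that
\[
 \Var_\nu F\ge\sum_i\E_\nu[r_i(\partial_iz)^2]+\E_\nu[\iota^\top M\iota].
\]
By \eqref{eq_type}, the entrywise powers of $\Gamma$ satisfy $0\preceq\Gamma^{\circ(k+1)}\preceq\Gamma^{\circ k}$ for $k\ge1$. Therefore
\[
 M=\diag(e^{-\Gamma_{ii}})+\sum_{k\text{ odd}}\Big(\frac{\Gamma^{\circ k}}{k!}-\frac{\Gamma^{\circ(k+1)}}{(k+1)!}\Big)
 \succeq e^{-\epsilon}\,\Id+\frac12\Gamma,
\]
and we arrive at
\[
 \Var_\nu F\ge e^{-\epsilon}\sum_i\E_\nu[r_i(1+r_i)(\partial_iz)^2]+\frac12\E_\nu[\iota^\top\Gamma\iota].
\]
On the other hand, $\Var_\nu F=\E_\nu[F\mathcal Lz]=\E_\nu[\iota^\top\psi+\iota^\top\phi]$. The claim follows from the
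Cauchy--Schwarz inequality, because $\nu\,r_i/(1+r_i)=w_i^\nu$ on $\{\sigma_i=0\}$.
\end{proof}

For linear $F$, the choices $\phi=0$ and $\psi=0$ give
\begin{equation}\label{eq_cov}
 \Cov_\nu(\sigma)\preceq e^\epsilon\diag(\Var_\nu\sigma_i),\qquad\Cov_\nu(\sigma)\preceq2\Gamma^{-1}.
\end{equation}
Letting components of the field tend to $\pm\infty$, we see that covariance bounds valid for all fields
remain true when some of the variables are fixed.

Now we add $R$. The choice of the field by a fixed-point argument follows an idea of \cite{KLR}.
The point here is that only the trace of $R$ relative to $\Gamma$ enters, while $\tr R$ may be of order $N$.

\begin{theorem}\label{thm_var}
Let $\mu=\mu_{\Gamma+R,\ell}$ with any field $\ell$, and let $\eta:=e^{\epsilon+13K}$. Then
\begin{equation}\label{eq_SI}
 \Cov_\mu(\sigma)\preceq\eta\diag(\Var_\mu\sigma_i).
\end{equation}
There are $C,q>0$ depending only on $K$ such that for all $f$ and all $\delta\in(0,1]$
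\begin{equation}\label{eq_weak}
 \Var_\mu f\le C\delta^{-q}\,\mathcal D_\mu(f)+\delta\|f\|_\infty^2 .
\end{equation}
If $K=0$, then $\Var_\mu f\le e^\epsilon\mathcal D_\mu(f)$.
\end{theorem}
\begin{proof}
If $K=0$, then $R=0$, and all claims follow from Lemma \ref{lem_BL}. Let $K>0$.
By Brouwer's theorem, there is $\bar\sigma\in[0,1]^I$ that is the mean of $\nu:=\mu_{\Gamma,\ell-R\bar\sigma}$. Then
\[
 \mu=\frac{e^{-U}\nu}{\E_\nu e^{-U}},\qquad U(\sigma):=\frac12(\sigma-\bar\sigma)^\top R(\sigma-\bar\sigma).
\]
By \eqref{eq_cov} we have $\E_\nu U\le K$, and Jensen's inequality gives
\begin{equation}\label{eq_compare}
 e^{-U}\nu\le\mu\le e^K\nu,\qquad\text{hence}\qquad\Var_\mu f\le e^K\Var_\nu f .
\end{equation}

\emph{Proof of \eqref{eq_SI}.} Fix $i$ and let $v:=\E_\nu[\sigma\mid\sigma_i=1]-\E_\nu[\sigma\mid\sigma_i=0]$.
The law of $\sigma-e_i$ given $\sigma_i=1$ arises from the law of $\sigma$ given $\sigma_i=0$ by adding $-\Gamma e_i$ to the
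field. Differentiating the mean along this change gives
$v=e_i-\int_0^1\Sigma_\vartheta\Gamma e_i\,\mathrm d\vartheta$ with covariance matrices $\Sigma_\vartheta\preceq2\Gamma^{-1}$.
Thus $v^\top\Gamma v\le9\Gamma_{ii}\le9$. The point $\bar\sigma$ lies between the two conditional means, so
\[
 \E_\nu[U\mid\sigma_i]\le K+\frac12v^\top Rv\le6K .
\]
By \eqref{eq_compare} and Jensen's inequality, $\mu(\sigma_i=j)\ge e^{-6K}\nu(\sigma_i=j)$ for $j=0,1$. Hence
$\Var_\nu\sigma_i\le e^{12K}\Var_\mu\sigma_i$. Together with \eqref{eq_compare} and \eqref{eq_cov}, this proves \eqref{eq_SI}.

\emph{Proof of \eqref{eq_weak}.} Since \eqref{eq_cov} holds for all fields, we have
$\E_\nu e^{\phi^\top(\sigma-\bar\sigma)}\le e^{\|\phi\|_*^2}$ for all $\phi\in\R^I$. We take
$\phi=(4K)^{-1/2}R^{1/2}\xi$ and average over a standard Gaussian vector $\xi$. The eigenvalues of
$R^{1/2}\Gamma^{-1}R^{1/2}$ sum to at most $K$, so
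\begin{equation}\label{eq_tail}
 \E_\nu e^{U/(4K)}\le\det\Big(\Id-\frac1{2K}R^{1/2}\Gamma^{-1}R^{1/2}\Big)^{-1/2}\le\sqrt2 .
\end{equation}
For $\sigma_i=0$ we have $U(\sigma+e_i)=U(\sigma)+k_i(\sigma)$ with $k:=R(\sigma-\bar\sigma)+\frac12(R_{ii})_{i\in I}$.
Write $R=\sum_j\rho_j\rho_j^\top$. Then $\sum_j\|\rho_j\|_*^2\le K$ and $(R_{ii})_i=\sum_j\rho_j\circ\rho_j$.
By \eqref{eq_submult},
\[
 \|k\|_*\le\sqrt{2KU}+K/2=:\varrho .
\]

For $A\ge1$ we use the entire function
\[
 \varphi(z):=\frac1{\sqrt{\pi A}}\int_z^\infty e^{-(\zeta-A)^2/A}\,\mathrm d\zeta
\]
as a cut-off. On the real axis it is the upper tail of a normal distribution with mean $A$ and variance $A/2$. Hence
\begin{equation}\label{eq_cut}
 \varphi(U)^2e^{2U}\le e^{3A},\qquad 0\le1-\varphi(U)\le e^{-A/4}\ \text{ if }U\le A/2 .
\end{equation}
Let $\tilde\phi_i:=\varphi(U+k_i)-\varphi(U)$ for all $i\in I$. We expand in entrywise powers of $k$ and apply
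\eqref{eq_submult} and Cauchy's estimate for $\varphi'$. With $\vartheta:=(U-A)/\sqrt A$, this gives
\[
 \|\tilde\phi\|_*\le2\varrho\max_{|\zeta|=2\varrho}|\varphi'(U+\zeta)|
 \le\frac{2\varrho}{\sqrt A}\exp\Big(-\frac{\vartheta^2}2+\frac{12\varrho^2}A\Big)\le Ce^{-\vartheta^2/4}.
\]
Here we used $\operatorname{Re}(U-A+\zeta)^2\ge\frac12(U-A)^2-3|\zeta|^2$ and $\varrho^2/A\le C(1+|\vartheta|)$.
Distinguishing the cases $U\le A/2$ and $U>A/2$, we obtain from \eqref{eq_tail} and \eqref{eq_cut}
\begin{equation}\label{eq_small}
 \E_\nu\|\tilde\phi\|_*^2+\E_\nu(1-\varphi(U))^2\le Ce^{-cA}.
\end{equation}

Now let $\|f\|_\infty\le1$. We apply Lemma \ref{lem_BL} to $F:=\varphi(U)f$ with
$\psi_i:=\varphi(U+k_i)\,\partial_if$ and $\phi:=f\tilde\phi$. For $\sigma_i=0$ we have
$U(\sigma)\le2U(\sigma+e_i)+R_{ii}$ and $R_{ii}\le K$. So \eqref{eq_compare} implies
$w_i^\nu(\sigma)\le e^{2U(\sigma+e_i)+K}w_i^\mu(\sigma)$. With \eqref{eq_cut} and \eqref{eq_small}, we get
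\[
 \Var_\mu f\le2e^K\big(\Var_\nu F+\E_\nu(1-\varphi(U))^2\big)\le Ce^{3A}\mathcal D_\mu(f)+Ce^{-cA}.
\]
It remains to choose the smallest $A\ge1$ for which the last term is at most $\delta$.
\end{proof}

\section{Construction of an algorithm}\label{sec_algorithm}

Let $B$ be a union of $m$ cells, and let $u$ be the current control with adjoint $p$. By \eqref{eq_sens}, the
conditional distribution of $\pi$ on $B$ consists of two factors. The first is a product over the cells and
involves only the Hamiltonian. The second is $\exp(-\|y'-y\|^2/(2\tau))$, which is at most one.
We use the first factor to draw a new control and the second as a stopping probability.
This gives Algorithm \ref{alg}, in which $x_T$ is the barycenter of $T$. The step-size is $t:=m/N=|B|/|\Omega|$.

\begin{algorithm}[htbp]
\begin{algorithmic}
\State Choose $\lambda$, $m\in\{1,\dots,N\}$, and a feasible control $u_0$.
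\For{$k=0,1,2,\dots$}
 \State Let $B$ be the union of $m$ distinct cells, chosen uniformly at random. Set $u':=u_k$.
 \Loop \Comment{Replaces the line-search}
  \State Set $u:=u'$, $y:=S_hu$, $p:=S_h(y-y_d)$.
  \State Redraw $u'|_T$ independently for $T\subseteq B$, with weights $\exp(-(vp(x_T)+g(v))/\lambda)$.
  \State With probability $\exp(-\|S_hu'-y\|^2/(2\tau))$: \textbf{break}
 \EndLoop
 \State $u_{k+1}:=u'$.
\EndFor
\end{algorithmic}
\caption{Randomized maximum-principle method}\label{alg}
\end{algorithm}

Before the analysis, we place the method among earlier results. The inner loop is a noisy form of the
fixed-point iteration of \cite{KC}, restricted to a set as in \cite{Wachsmuth} and stopped by rejection
sampling. Random switching sets are used for optimization in \cite{BLOPW}, and gradient-based product
proposals for sampling in \cite{ZLL}. Dimension-independent spectral gaps for Gaussian priors were obtained
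in \cite{HSV}.

By Lemma \ref{lem_binary}, $\pi$ is the image of an Ising model whose interaction matrix has norm and trace of order
$\beta N$, that is, of order $1/\lambda$. The conditions on the spectral norm in \cite{EKZ,AKV} therefore require
$\lambda\ge c$, and the running time bound of \cite{KLR} is exponential in $1/\lambda$. One large eigenvalue with a
constant eigenvector is allowed in \cite[Theorem 10]{AKV}, but here the number of large eigenvalues is unbounded
as $h,\lambda\to0$. Positive definiteness of $(1-e^{-Q_{ij}})$ as a criterion for a spectral gap goes back to \cite{KKO}.
Its counterpart for binary variables is \cite[Theorem 1.8]{CCCYZ}. The bound there contains the largest
conditional odds ratio, which is in general exponential in $1/\lambda$ for our problem.

The closest result is \cite[Theorem 3]{GSZ}. It bounds the gap of the single-site dynamics, for all fields, in
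terms of the largest eigenvalue of the entrywise hyperbolic tangent of the interaction matrix. If the cubic
remainder of $\tanh$ is estimated by \eqref{eq_L}, it applies for $N\beta^3\le c$, that is, for
$\lambda\ge C|T|^{2/3}$. Combined with Lemma \ref{lem_algebra}, it would also give the single-site gap for small $\beta$.
What we add is the structure in Theorem \ref{thm_split}, the passage to arbitrary bounded $\beta$ in
Theorem \ref{thm_var}, and steps on sets whose measure is of order $\lambda$.

We first show that the inner loop is exact and short.

\begin{lemma}\label{lem_inner}
Given $u_k$ and $B$, the control $u_{k+1}$ has the distribution $\pi_B$ obtained by conditioning $\pi$ on
$u=u_k$ outside $B$. If $|B|\le\lambda/(5b^2L^2)$, then the expected number of passes through the inner loop is at
most $7+\log m$, and it is at most $3$ if $u_k$ has distribution $\pi$. If $m=1$, it is at most $e^{2b^2L^2\beta}$.
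\end{lemma}
\begin{proof}
Let $\mathcal Q(u,u')$ be the probability of drawing $u'$ from $u$. By \eqref{eq_sens}, the function
$\mathcal Q(u,u')e^{-\|S_h(u'-u)\|^2/(2\tau)}$ of $u'$ is proportional to $\pi_B$. So the output has distribution $\pi_B$,
no matter in which pass and from which $u$ the loop stops. By \eqref{eq_L}, each pass stops with probability
at least $e^{-2b^2L^2m^2\beta}$. This proves the first and the last claim.

Now let $\kappa:=b^2L^2|B|/\lambda\le1/5$. The definition of $\mathcal Q(u,\cdot)$ and the above proportionality extend to
controls $u$ with real values in $[-b,b]$ on $B$. By Brouwer's theorem, one such control $u_*$ is the mean of
$\mathcal Q(u_*,\cdot)$. Put $W(u):=\|S_h(u-u_*)\|^2/\tau$. The variance of $u'|_T$ is at most $b^2$, so its mean is
Lipschitz in $p(x_T)$ with constant $b^2/\lambda$. We split $S_h(u'-u_*)$ into its mean and its fluctuation.
Using \eqref{eq_L} and the independence of the cells, we get
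\[
 \mathcal QW\le\kappa^2W+\kappa .
\]
A pass from $u$ fails to stop with probability at most $\E\|S_h(u'-u)\|^2/(2\tau)\le W+\mathcal QW$. Moreover,
\[
 1+2(W+\mathcal QW)+3\mathcal QW\le1+5\kappa+(2+5\kappa^2)W\le2+3W .
\]
By induction on a truncation of the loop, the expected number of passes from $u$ is at most $2+3W(u)$.

We have $W\le4\kappa m\le m$, and thus $\mathcal Q^jW\le25^{-j}m+1/4$. Using the previous bound after
$j=\lceil\log_{25}m\rceil$ passes gives $7+\log m$. Finally, $\pi_B\propto\mathcal Q(u_*,\cdot)e^{-W/2}$, and this
reweighting does not increase the mean of $W$. Hence $\E_{\pi_B}W\le\kappa$, which gives the bound $3$.
\end{proof}

For the choice
\begin{equation}\label{eq_m}
 m:=\min\Big\{N,\ \max\Big\{1,\Big\lfloor\frac{1}{5b^2L^2\beta}\Big\rfloor\Big\}\Big\}
\end{equation}
we have $t\ge c\min(1,\lambda)$. If $\beta\le\beta_0$, a sweep then takes on average $O(1+1/\lambda)$ finite element solves
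in equilibrium. From an arbitrary control, the bound increases by a factor $1+\log N$.

By Lemma \ref{lem_inner}, the transition operator $P$ of the sequence $(u_k)$ is an average of conditional
expectations. It is thus self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. We set
\[
 \mathcal E(f):=\E_\pi[f(f-Pf)],\qquad\gap(P):=\inf_{\Var_\pi f>0}\frac{\mathcal E(f)}{\Var_\pi f}.
\]

It remains to pass from single variables to sets. Let $\beta\le\beta_0$, and let $\mu$ be the measure of
Lemma \ref{lem_binary}. By Theorem \ref{thm_split}, Theorem \ref{thm_var} applies to $\mu$ with some $\eta\le C$.
For $A\subseteq I$, let $E_A$ be the conditional expectation under $\mu$ given $(\sigma_i)_{i\notin A}$. The quantities
\begin{equation}\label{eq_blocks}
 \E_\mu(f-E_Af)^2\qquad\text{and, for }f\ge0,\qquad\E_\mu[f\log(f/E_Af)]
\end{equation}
are nondecreasing in $A$. Let $V_k(f)$ and $H_k(f)$ be their averages over all $A$ with $k$ elements.
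Then $V_n(f)=\Var_\mu f$ and $H_n(f)=\Ent_\mu f$. The first estimate below is the usual local-to-global
argument for entropy \cite{AJKPV,ChenEldan}, which we include for completeness.

\begin{lemma}\label{lem_blocks}
Let $1\le m<n$, and let $\Pi$ be the average of $E_A$ over all $A$ with $m$ elements. Then
\[
 \Ent_\mu f\le C\Big(\frac nm\Big)^\eta H_m(f),\qquad\mathcal D_\mu(\Pi f)\le C\frac nmV_m(f).
\]
\end{lemma}
\begin{proof}
Fix $A$ and the variables outside $A$, and let $\mu_A$ be the conditional measure. Let $\Lambda^*$ be the convex conjugate
of its logarithmic moment generating function. At $z\in(0,1)^A$, the Hessian of $\Lambda^*$ is the inverse covariance
of $\mu_A$ after a change of field that makes the mean equal to $z$. By \eqref{eq_SI}, it is at least
$\eta^{-1}\diag(1/(z_i(1-z_i)))$. This is the Hessian of
$\eta^{-1}\sum_i\KL(\mathrm{Bernoulli}(z_i)\,|\,\mu_{A,i})$, where $\mu_{A,i}$ are the marginals. Both functions vanish to
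first order at the mean of $\mu_A$. Every probability measure $\rho$ on $\{0,1\}^A$ therefore satisfies
\[
 \sum_{i\in A}\KL(\rho_i\,|\,\mu_{A,i})\le\eta\Lambda^*(\E_\rho\sigma)\le\eta\KL(\rho\,|\,\mu_A).
\]
We take $\rho\propto f\mu_A$, use the chain rule for entropy, and average. This gives
\begin{equation}\label{eq_rec}
 H_k-H_{k-1}\le\frac\eta kH_k .
\end{equation}
Let $k_0:=\lceil2\eta\rceil$. If $A$ has at most $k_0$ elements, then the density of $\mu_A$ with respect to a suitable
product measure lies in $[c,C]$, because the entries of $\beta G_h^0$ are bounded by $\beta_0L^2$. Tensorization of entropy
and the Holley--Stroock perturbation argument give
\begin{equation}\label{eq_base}
 H_k\le CH_1\qquad\text{for }k\le\min(k_0,n).
\end{equation}
For $k_0\le l\le n$ we have $\prod_{k=l+1}^n(1-\eta/k)\ge c(l/n)^\eta$. So \eqref{eq_rec} and \eqref{eq_base} prove the first claim.

Inserting $1+\varepsilon f$ and letting $\varepsilon\to0$ shows that \eqref{eq_rec} and \eqref{eq_base} also hold for $V_k$.
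In particular, $V_{m+1}\le CV_m$. The function $(1-E_{\{i\}})E_Af$ vanishes for $i\in A$, and it equals
$(1-E_{\{i\}})(E_Af-E_{A\cup\{i\}}f)$ otherwise. By convexity,
\[
 \mathcal D_\mu(\Pi f)\le\binom nm^{-1}\sum_{|A|=m}\sum_{i\notin A}\E_\mu(E_Af-E_{A\cup\{i\}}f)^2
 =(n-m)(V_{m+1}-V_m)\le\frac{\eta n}{m+1}V_{m+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_main}
Assume the setting of Section 1, including \eqref{eq_lambda}. Let $y_d\in L^2(\Omega)$ and $1\le m\le N$ be arbitrary,
and let $t=m/N$.
\begin{enumerate}
\item[(i)] If $\beta\le1/C_0$, then $ct\le\gap(P)\le t$.
\item[(ii)] For every $\beta_0$ there are $C,\gamma>0$ such that, if $\beta\le\beta_0$, then for all $f$ and all $k\ge1$
\[
 \Var_\pi(P^kf)\le C(kt)^{-\gamma}\|f\|_\infty^2 .
\]
\item[(iii)] For every $\beta_0$ there are $c,\eta>0$ such that, if $\beta\le\beta_0$, then for every feasible $u_0$
the distribution $\pi_k$ of $u_k$ satisfies
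\[
 \KL(\pi_k\,|\,\pi)\le(1-ct^\eta)^k\,N\Big(\log(2b+1)+\frac{J(u_0)-\min J}{\lambda|\Omega|}\Big).
\]
If $\beta\le1/C_0$, one can take $\eta=1+2C_0\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We regard functions of $u$ as functions of $\sigma$. Draw $A\subseteq I$ uniformly among the sets with $m$ elements, and
complete the cells $T(i)$, $i\in A$, at random to a union $B$ of $m$ cells. By symmetry, $B$ is uniformly distributed.
Given the binary variables outside $B$, the control has distribution $\pi_B$. The monotonicity of \eqref{eq_blocks}
and the convexity of entropy yield
\begin{equation}\label{eq_couple}
 V_m(f)\le\mathcal E(f),\qquad H_m(f)\le\Ent_\pi f-\Ent_\pi(Pf).
\end{equation}
Note that $n/m=2b/t$. Since $\E_\mu(f-\Pi f)^2\le V_m(f)$, we also have
\begin{equation}\label{eq_smooth}
 \Var_\pi f\le2\mathcal E(f)+2\Var_\mu(\Pi f),\qquad\mathcal D_\mu(\Pi f)\le Ct^{-1}\mathcal E(f),
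\end{equation}
where the second inequality comes from Lemma \ref{lem_blocks}.

(i) Here $K=0$, so the lower bound follows from \eqref{eq_smooth} and the last claim of Theorem \ref{thm_var}.
If $f$ depends on only one cell, then $\mathcal E(f)\le t\Var_\pi f$, since this cell lies in $B$ with probability $t$.

(ii) Let $\|f\|_\infty\le1$. Applying \eqref{eq_weak} to $\Pi f$ in \eqref{eq_smooth} gives
$\Var_\pi f\le C\delta^{-q}t^{-1}\mathcal E(f)+2\delta$. Put $v_k:=\Var_\pi(P^kf)$. As long as $v_k>0$, we use this inequality
for $P^kf$ with $\delta=v_k/4$. Since $P^2\preceq P$,
\[
 v_k-v_{k+1}\ge\mathcal E(P^kf)\ge ct\,v_k^{1+q}.
\]
Hence $v_{k+1}^{-q}\ge v_k^{-q}+cqt$, and the claim holds with $\gamma=1/q$.

(iii) The density of $\pi_k$ with respect to $\pi$ is $P^k$ applied to the initial density. By \eqref{eq_couple} and
Lemma \ref{lem_blocks}, its entropy decreases at least by the factor $1-ct^\eta$ in each step. The initial value is
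\[
 -\log\pi(u_0)\le N\log(2b+1)+(J(u_0)-\min J)/\tau .
\]
For $\beta\le1/C_0$, Theorem \ref{thm_var} gives the exponent $e^{C_0\beta}\le1+2C_0\beta$.
\end{proof}

The form of $g$ entered only through Lemma \ref{lem_binary}. The theorem therefore extends to every $g$ whose domain is
a finite set of at least two consecutive integers and whose second differences are at least $2\lambda$. For binary controls this
imposes no condition on $g$ or $\lambda$.

\section{Necessity of the mesh condition}\label{sec_lower}

We now fix $\alpha$ and show that the bound on $\beta$ cannot be removed. The example has two optimal controls, and
every single-cell change on the way between them raises the objective above the optimum by at least $c|T|^2$.

\begin{theorem}\label{thm_lower}
There are $h_0,c,C>0$ with the following property. For every $h\le h_0$ there are $y_d$ with $\|y_d\|\le C$ and a
function $f$ with values in $\{0,1\}$ such that for all $\beta\ge1$, all $m$, and all $k$
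\[
 \Var_\pi(P^kf)\ge\frac1{25}-kt\,(t+3e^{-c\beta}).
\]
\end{theorem}
\begin{proof}
Fix two distinct points of $\Omega$, and let $T_1,T_2$ be cells containing them. Put $a^j:=|T|^{-1}S_h\chi_{T_j}$.
By \eqref{eq_fe} and the embedding of $H^2(\Omega)$ into a H\"older space, $a^1$ and $a^2$ converge in $L^2(\Omega)$ to the
Green functions with poles at these points. These are positive, so $(a^1,a^2)\ge c$ for small $h$.

Let $\psi\in C_c^\infty(\Omega)$ satisfy $0\le\psi\le1$ and $\psi=1$ near both points. Let $\zeta_h$ be the finite element function
that is one at the vertices of $T_1$ and $T_2$ and zero at all other nodes. With $\varepsilon:=h^{2-d/2}$ define
\[
 q_h:=\Big(\frac\alpha2-\varepsilon\Big)I_h\psi+\varepsilon\zeta_h,\qquad
 \bar u:=\frac12(\chi_{T_1}+\chi_{T_2}),\qquad y_d:=S_h\bar u-\Delta_hq_h,
\]
where $-\Delta_h$ is the inverse of $S_h$ on the finite element space. Interpolation and inverse estimates give
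$\|\Delta_hI_h\psi\|\le C$ and $\|\Delta_h\zeta_h\|\le Ch^{d/2-2}$. Hence $\|y_d\|\le C$. Up to an additive constant,
\[
 J(u)=\frac12\|S_h(u-\bar u)\|^2+|T|\sum_T\big(g(u|_T)-q_h(x_T)\,u|_T\big).
\]
For small $h$ we have $q_h=\alpha/2$ on $T_1\cup T_2$. Any other cell has a vertex at which $\zeta_h=0$, so
$0\le q_h(x_T)\le\alpha/2-\varepsilon/4$. Thus a term of the sum vanishes if $u|_T=0$, or if $u|_T=1$ and $T\in\{T_1,T_2\}$.
In all other cases it is at least $\varepsilon/4$.

The sum vanishes for four controls. The controls $u^1:=\chi_{T_1}$ and $u^2:=\chi_{T_2}$ both have the weight
$e^{-\beta\|a^1-a^2\|^2/8}\ge e^{-\beta L^2/2}$. The weights of $0$ and $u^1+u^2$ are smaller by the factor
$e^{-\beta(a^1,a^2)/2}$. The total weight of all remaining controls is at most
\[
 4\big((1+2b\,e^{-\varepsilon/(4\lambda)})^N-1\big).
\]
Since $\varepsilon/\lambda\ge c\beta/h$ and $\beta\ge1$, this is at most $e^{-\beta}e^{-\beta L^2/2}$ for small $h$. Consequently, the set
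$\mathcal R$ of controls other than $u^1,u^2$ satisfies $\pi(\mathcal R)\le3e^{-c\beta}\pi(u^1)$. It follows that
$\frac15\le\pi(u^1)=\pi(u^2)\le\frac12$.

Let $f$ be the indicator of $u|_{T_1}=1$. Then $\Var_\pi f\ge1/25$. Consider one step of the stationary chain.
If $f$ changes, then $T_1\subseteq B$, and in addition $T_2\subseteq B$ or one of the two iterates lies in $\mathcal R$. Given $B$,
each of the two iterates has distribution $\pi$. Therefore
\[
 2\mathcal E(f)\le t^2+2t\,\pi(\mathcal R)\le t(t+3e^{-c\beta}).
\]
The claim follows from $\Var_\pi(P^kf)\ge\Var_\pi f-2k\,\mathcal E(f)$, which holds by the spectral theorem.
\end{proof}

Theorem \ref{thm_main}(ii) and Theorem \ref{thm_lower} together answer the question of the introduction.

\begin{corollary}
Fix $\alpha$ and $b$. Consider meshes as in Section 1 with $h_j\to0$ and cell volumes $|T|_j$, temperatures
$\lambda_j\in(0,\alpha/2]$, and step-sizes $t_j\to0$. Let $P_j$ and $\pi^{(j)}$ be the associated transition operators and Gibbs
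distributions. Then
\[
 \lim_{r\to\infty}\ \sup_j\ \sup_{y_d\in L^2(\Omega)}\ \sup_{\|f\|_\infty\le1}
 \Var_{\pi^{(j)}}\big(P_j^{\lceil r/t_j\rceil}f\big)=0
 \quad\text{if and only if}\quad\sup_j\frac{|T|_j}{\lambda_j}<\infty .
\]
\end{corollary}

For large bounded $\beta$, the mesh-independent decay proved here is algebraic. We do not know whether
$\gap(P)\ge ct$ holds in this range as well. Cells of unequal volume and general nonconvex $g$ are not covered by our proof.

\end{document}
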